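# The Price of Ignoring Stationarity in Policy Identification Exceeds Every Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact best policy identification in finite-horizon tabular Markov decision processes (MDPs) whose rewards and transitions are the same at every stage. Kone and Jamieson (2026) characterize the optimal sample complexity $\Gamma_M^{-1}\log(1/\delta)$ of learners that model each stage separately, and they run such a learner on stationary environments. In the worst case, ignoring stationarity costs one factor of the horizon. We show that on individual instances no polynomial bounds the cost. For every $k$ we construct stationary MDPs $M_\lambda$ of fixed size, with a unique optimal policy and uniformly reachable states, such that $\Gamma_{M_\lambda}^{-1}=\Omega(\lambda^{-2k-2})$. A learner that pools its data across stages needs only $O(\lambda^{-2}\log\frac1{\lambda\delta})$ episodes on them. Hence no fixed power of the inverse gap is a lower bound for stationary episodic MDPs. An example with two states and horizon three already reduces the complexity to its cube root.

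## 1 INTRODUCTION

In episodic reinforcement learning, an agent explores an unknown MDP with $S$ states and $A$ actions through trajectories of length $H$. In best policy identification, it must stop as early as possible and return a policy that is optimal with probability at least $1-\delta$.

Kone and Jamieson (2026) show that one quantity, $\Gamma_M$, limits both the sample complexity and the posterior contraction rate of this problem. They design an algorithm, PIPS, to attain both limits. Their model has separate parameters at each stage. Their implementation notes point out that the test environments are stationary and that PIPS is not told so. We ask how much their guarantees could improve if it were.

One might expect little improvement. Pooling multiplies the data at a state–action pair by at most $H$, and two actions whose values differ by $\Delta$ seem to need about $\Delta^{-2}$ observations either way. The second expectation is false. In a stationary model, the same unknown parameter can enter the values of both actions at different stages, so its estimation error can cancel. We show that the errors in all parameters can cancel simultaneously, to any prescribed order.

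### 1.1 Related Work

For $\varepsilon$-optimal policies and small $\varepsilon$, the minimax number of episodes is $\widetilde\Theta(SAH^3/\varepsilon^2)$ with stage-dependent parameters (Domingues et al., 2021; Ménard et al., 2021). With stationary parameters it is $\widetilde\Theta(SAH^2/\varepsilon^2)$ (Dann and Brunskill, 2015; Dann et al., 2019). Recent refinements (Zamir et al., 2026; Zhou et al., 2026) also concern the worst case.

Instance-dependent bounds for episodic MDPs are formulated in the stage-dependent model and involve inverse squared gaps (Wagenmaker et al., 2022; Al-Marjani et al., 2023; Narang et al., 2024). The same scaling appears in discounted MDPs, where optimal policies are stationary (Al Marjani and Proutiere, 2021).

Pooling trivially helps when a state is hard to reach at one stage and easy to reach at another. Our instances exclude this effect. With it excluded, we know of no earlier separation beyond factors that depend on the size of the MDP.

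**Isolation and Error Cancellation.** Isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) say that perturbing a linear objective by $\lambda$ typically separates the best solution from the second best by order $\lambda$. Our result rules out an analogue, with any fixed power of $\lambda$, for stationary finite-horizon MDPs.

The proof borrows several ideas. Gaining one order of cancellation per level of a recursion comes from concatenated dynamical decoupling (Khodjasteh and Lidar, 2005). Our palindromes are the first step of the classical Prouhet–Thue–Morse pattern. Cycles of prime length serve as counters in Stockmeyer and Meyer (1973), and Balaji et al. (2019) use value iteration to simulate computation. Expanding the Bellman equation order by order follows Miller and Veinott (1969).

### 1.2 Main Contributions

- *An arbitrary polynomial separation.* For each $k$, we construct balls of stationary MDPs, of radius proportional to $\lambda$, on which the optimal policy is constant and the smallest gap is $O(\lambda^{k+1})$ (Theorem 3).
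- *Consequences for identification.* On these instances, pooling with uniform exploration reduces the optimal stage-dependent complexity to at most its $(k+1)$-th root, up to constants. The posterior contraction rate improves correspondingly (Corollary 4).
- *A small example.* A cube-root improvement already occurs for $S=A=2$ and $H=3$ (Proposition 5).

## 2 PROBLEM FORMULATION

Let $\mathbf M$ be the class of MDPs with $S$ states, $A$ actions, horizon $H$, initial state $s_{\rm init}$, transitions $p_h(\cdot\mid s,a)$, and rewards $\mathcal N(r_h(s,a),1)$ with means in $(0,1)$. Let $\mathbf M^{\rm st}\subset\mathbf M$ consist of the *stationary* MDPs, in which $p_h$ and $r_h$ do not depend on $h$. Their optimal policies may still depend on $h$. We write $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ for the value functions, which vanish at stage $H+1$.

**Learning Problem.** An algorithm is $\delta$-PAC on a class if, on every MDP in the class, it stops and returns a suboptimal policy with probability at most $\delta$. Let $\tau$ be the number of episodes it uses. Call $(s,h)$ *relevant* if $h\ge2$ or $(s,h)=(s_{\rm init},1)$.

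**Assumption 1.** At each relevant $(s,h)$ the optimal action $\pi^\star_h(s)$ is unique, and $\pi^\star$ visits $(s,h)$ with positive probability.

The gap $\Delta_M$ is the minimum of $V_h^\star(s)-Q_h^\star(s,a)$ over relevant $(s,h)$ and $a\ne\pi^\star_h(s)$.

**Information-theoretic Lower Bounds.** Let $\Omega_M$ be the set of occupancy measures of $M$. Let $\operatorname{Alt}(M)$ be the set of $M'\in\mathbf M$ with $M\ll M'$ that share no optimal policy with $M$. Define
$$
\Gamma_M=\sup_{w\in\Omega_M}\ \inf_{M'\in\operatorname{Alt}(M)}\ \sum_{s,a,h}w_h(s,a)\operatorname{KL}(M\|M')_{s,a,h},
$$
where the divergence compares the joint laws of the reward and the next state. Define $\Gamma_M^{\rm st}$ by restricting the infimum to stationary alternatives.

We use Theorems 1 and 2 of Kone and Jamieson (2026), which apply when the optimal policy is unique. First, every algorithm that is $\delta$-PAC on $\mathbf M$ satisfies
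$$
\mathbb E_M[\tau]\ge\Gamma_M^{-1}\log\frac1{2.4\delta}.\tag{1}
$$
Second, let $\nu_n$ be the posterior after $n$ episodes under independent uniform priors for all $(s,a,h)$. For every sampling rule, almost surely,
$$
\limsup_{n\to\infty}-\tfrac1n\log\nu_n(\pi^\star\text{ is not optimal})\le\Gamma_M.\tag{2}
$$

**Lemma 1.** *Let $M\in\mathbf M^{\rm st}$ satisfy Assumption 1, with means at most $3/4$ and $\Delta_M<1/4$. Then $\Gamma_M\le\Delta_M^2/2$. If $\pi^\star$ does not depend on the stage, then also $\Gamma_M^{\rm st}\le H\Delta_M^2/2$.*

So the inverse squared gap can be beaten only when the optimal policy changes with the stage.

## 3 POLICY IDENTIFICATION VIA POOLING

Describe a stationary MDP by the coordinates $r(s,a)$ and $\sqrt{p(s'\mid s,a)}$, with the supremum distance. The *stability radius* $\varrho_M$ is the largest $\varrho\le1$ such that $\pi^\star$ is optimal in every stationary MDP at distance less than $\varrho$ from $M$. Let $\omega_M$ be the smallest probability with which the uniformly random policy visits a state–action pair at stage 2.

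**Pooled Algorithm.** Play uniformly random actions, and estimate each pair from its observations at all stages. For a pair with $N$ observations, put an interval of radius
$$
b(N)=\sqrt{\frac2N\log\frac{4SA(S+1)N^2}{\delta}},\qquad b(0)=\infty,
$$
around each empirical coordinate. Stop when some deterministic policy is optimal for all stationary MDPs within these intervals, and return that policy.

**Proposition 2.** *The pooled algorithm is $\delta$-PAC on $\mathbf M^{\rm st}$. If $M\in\mathbf M^{\rm st}$ satisfies Assumption 1 and $\omega_M\varrho_M>0$, then*
$$
\mathbb E_M[\tau]=O\Big(\frac1{\omega_M\varrho_M^2}\log\frac{SA}{\omega_M\varrho_M\delta}\Big),
\qquad
\Gamma_M^{\rm st}\ge\frac{\omega_M\varrho_M^2}{2}.
$$
*Under uniformly random actions, the posterior $\nu_n^{\rm st}$ for the uniform prior on $\mathbf M^{\rm st}$ almost surely satisfies*
$$
\liminf_{n\to\infty}-\tfrac1n\log\nu_n^{\rm st}(\pi^\star\text{ is not optimal})\ge\omega_M\varrho_M^2/2.
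$$

Lemma 1 and Proposition 2 are proved in Appendix A. They reduce our question to a comparison of $\Delta_M$ with $\varrho_M$.

## 4 MAIN THEORETICAL RESULTS

**Theorem 3.** *For every integer $k\ge1$ there are $S,A,H$, constants $c,C,\lambda_0>0$, a deterministic policy $\pi^\star$, and stationary MDPs $(M_\lambda)_{0<\lambda\le\lambda_0}$ with the following properties.*

1. *All means lie in $[1/4,3/4]$ and all transition probabilities are positive.*
2. *Each state has an action that leads to every state with probability at least $1/(2S)$.*
3. *Let $M'$ be any stationary MDP whose means and transition probabilities are within $c\lambda$ of those of $M_\lambda$. Then $M'$ satisfies Assumption 1 with optimal policy $\pi^\star$, and*
$$0<\Delta_{M'}\le C\lambda^{k+1}.$$

Item 2 gives $\omega_{M_\lambda}\ge1/(2SA^2)$. Since $|p-p'|\le2|\sqrt p-\sqrt{p'}|$, item 3 gives $\varrho_{M_\lambda}\ge c\lambda/2$. Lemma 1, Proposition 2, (1) and (2) then yield the following, with constants that depend only on $k$.

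**Corollary 4.** *For small $\lambda$ and $\delta\le1/4$, the following bounds hold on $M_\lambda$.*

| | Stage-dependent model | Stationary model, uniform exploration |
|---|---|---|
| Expected episodes | $\Omega(\lambda^{-2k-2}\log\frac1\delta)$ for every $\delta$-PAC algorithm | $O(\lambda^{-2}\log\frac1{\lambda\delta})$ |
| Posterior error exponent | $O(\lambda^{2k+2})$ for every sampling rule | $\Omega(\lambda^2)$ |

*Moreover, $1/\Gamma^{\rm st}_{M_\lambda}=O\big(\Delta_{M_\lambda}^{-2/(k+1)}\big)$. There is no exponent $k$ and function $F$ such that*
$$\Gamma_M^{-1}\le F(S,A,H)\,(\Gamma_M^{\rm st})^{-k}$$
*for all stationary MDPs satisfying Assumption 1 and item 2.*

The lower bound holds on a stationary instance. Therefore a learner that must be correct on all of $\mathbf M$ cannot avoid it by testing for stationarity first.

**Proof Outline.** The core of the MDP is a hub at which the agent chooses among loops of different lengths. Rare transitions to cycles of prime length make the value of each loop depend periodically on the stage.

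We arrange that these signals select a set of paths whose rewards agree for every first-order perturbation, including perturbations of the signals themselves. The selected paths simulate the loops of a second hub, which sees only second-order errors (Appendix B). Repeating this $k$ times cancels $k$ orders (Appendix C). A generic direction of perturbation then breaks all remaining ties in a stable way (Appendix D).

## 5 A TWO-STATE EXAMPLE

Take states $s=s_{\rm init}$ and $u$, actions $a$ and $b$, horizon $H=3$, and $0<\lambda\le1/100$.

| Pair | Mean reward | Next state |
|---|---|---|
| $(s,a)$ | $1/2$ | $u$ with probability $\lambda^2$, otherwise $s$ |
| $(s,b)$ | $1/2-\lambda$ | $u$ |
| $(u,a)$ | $1/2+2\lambda$ | $s$ |
| $(u,b)$ | $1/4$ | $s$ |

**Proposition 5.** *This MDP satisfies Assumption 1, and*
$$\Gamma_M^{-1}\ge2\lambda^{-6},\qquad(\Gamma_M^{\rm st})^{-1}\le1000\,\lambda^{-2}.$$

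*Proof.* Consider a stationary MDP within distance $\lambda/10$. Put
$$x=r(s,a)-r(s,b),\qquad y=r(u,a)-r(s,a),$$
and let $\alpha=p(u\mid s,a)$, $\beta=p(s\mid s,b)$, $\gamma=p(u\mid u,a)$ and $\kappa=1-\alpha-\beta$. Then
$$
x/\lambda\in[0.8,1.2],\quad y/\lambda\in[1.8,2.2],\quad
\alpha/\lambda^2\in[0.81,1.21],\quad\beta,\gamma\le\lambda^2/100.
$$
Write $D_h=V_h^\star(s)-V_h^\star(u)$. The advantage of $a$ over $b$ at $(s,h)$ is $\sigma_h=x+\kappa D_{h+1}$. Action $a$ is strictly optimal at $(u,h)$ whenever $|D_{h+1}|\le3\lambda$. Backward induction gives
$$
\sigma_3=x>0,\quad D_3=-y,\quad\sigma_2=x-\kappa y<0,\quad D_2=-x-(\beta+\gamma)y,
$$
$$
\sigma_1=(\alpha+\beta)x-\kappa(\beta+\gamma)y\ge0.6\lambda^3.
$$
Thus $\varrho_M\ge\lambda/10$, while $\sigma_1=\lambda^3$ in $M$ itself. The optimal policy visits both states at stages 2 and 3, and $\omega_M\ge1/5$. Apply Lemma 1 and Proposition 2. ∎

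When $\alpha=\beta=\gamma=0$, the two competing paths use the same three pairs in different orders. Reward errors therefore affect their difference only after multiplication by a small transition probability.

## 6 DISCUSSION AND OPEN PROBLEMS

Our results do not contradict those of Kone and Jamieson (2026), whose optimality statements concern the class $\mathbf M$. They show that such optimality gives no polynomial guarantee relative to a learner that knows the environment is stationary.

The sizes in Theorem 3 grow extremely fast with $k$, and we have not determined the best exponent for given $(S,A,H)$. The pooled stopping rule is not claimed to be computationally efficient. We also do not know whether the separation can be infinite, that is, whether one policy can remain optimal throughout a stationary neighborhood of an MDP with an exact tie.

## A SAMPLE COMPLEXITY BOUNDS

**Proof of Lemma 1.** Let $(s,a,h)$ attain $\Delta_M$, and raise $r_h(s,a)$ by $\Delta_M+\xi$ for a small $\xi>0$. Deviating from $\pi^\star$ to $a$ at $(s,h)$ now strictly increases the initial value. So the new MDP is in $\operatorname{Alt}(M)$. Its divergence per episode is at most $(\Delta_M+\xi)^2/2$.

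If $\pi^\star$ is stationary, it never uses $(s,a)$. Raising the mean at all stages then gives a stationary alternative, with divergence at most $H(\Delta_M+\xi)^2/2$. Let $\xi\to0$. ∎

**Proof of Proposition 2.** Write $\omega=\omega_M$ and $\varrho=\varrho_M$. We use the inequality $\operatorname{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$. A stationary alternative differs from $M$ by at least $\varrho$ in some coordinate, so one pair has divergence at least $\varrho^2/2$. The uniform policy then gives $\Gamma_M^{\rm st}\ge\omega\varrho^2/2$.

*Correctness.* Successive observations of a pair are i.i.d. By Chernoff's bound and the same inequality, a coordinate estimated from $N$ observations has error at least $\xi$ with probability at most $2e^{-N\xi^2/2}$. So the probability that some interval ever fails is at most $\sum_N\delta/(2N^2)<\delta$.

*Stopping time.* Let $n_0$ be a large constant multiple of $(\omega\varrho^2)^{-1}\log\frac{SA}{\omega\varrho\delta}$, so that $b(N)\le\varrho/2$ for all $N\ge\omega n_0/2$. The algorithm has stopped by episode $n\ge n_0$ if all counts are at least $\omega n/2$ and all errors are below $\varrho/2$. Hence
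$$
\mathbb P(\tau>n)\le SAe^{-\omega n/8}+2SA(S+1)\sum_{N\ge\omega n/2}e^{-N\varrho^2/8}.
$$
These terms sum to $O(1)$ over $n\ge n_0$.

*Posterior.* A pair with $N$ observations has posterior density proportional to $e^{-NK}$, where
$$K(r',p')=\tfrac12(\hat r-r')^2+\operatorname{KL}(\hat p\|p').$$
Almost surely, the estimates converge and $\liminf N/n\ge\omega$. Fix $\xi>0$. Eventually $K\le\xi$ on a fixed neighborhood of the true parameters, and $K\ge\varrho^2/2-\xi$ at distance at least $\varrho$ from them. The latter region thus has posterior mass $O_\xi(e^{-N(\varrho^2/2-2\xi)})$. Sum over pairs and let $\xi\to0$. ∎

## B ENCODING ONE LOOP SYSTEM IN ANOTHER

### B.1 Setup and Goal

From now on $t$ denotes time within an episode.

A *loop system* is a finite set $Y$ of at least two loops with integer lengths $\ell_y$. One loop, the *wait*, has length 1, and all others have length at least 3. The graph of the system has vertex set $\mathbb Z$ and an edge $(y,t)$ from $t$ to $t+\ell_y$ for each $y$ and $t$.

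A *schedule* is a periodic set of edges with at least one edge out of every vertex. A *reward* is a real function $c(y,t)$ on edges. For $\phi:\mathbb Z\to\mathbb R$, put
$$\partial\phi(y,t)=\phi(t)-\phi(t+\ell_y).$$
If $c=\partial\phi$ on a schedule, we call $\phi$ a *potential* for $c$ there. Paths in that schedule with the same endpoints then collect the same reward.

**Lemma 6 (Encoding).** *Let $Z$ be a loop system and $P\ge1$ an integer. There are a loop system $Y$, a finite set $\mathcal Q$ of primes not dividing $P$, with product $L$, and $L$-periodic schedules $B\subseteq E$ of $Y$ with the following properties.*

- **(E1)** *$B$ has exactly one edge out of each $t\notin L\mathbb Z$, and these edges lead from every $t$ to $L\mathbb Z$. Its edges out of $0$ are $(\iota(z),0)$ for an injection $\iota:Z\to Y$. The $B$-path starting with $(\iota(z),0)$ first returns to $L\mathbb Z$ at $\ell_zL$.*
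- **(E2)** *The end of every edge of $E$ is reachable from $L\mathbb Z$ by an $E$-path.*
- **(E3)** *Suppose a reward has period $R$, where $R\mid qP$ for some $q\in\mathcal Q$. Then it has a potential on $E$ that is a linear function plus a function of period $\operatorname{lcm}(R,L)$.*
- **(E4)** *There are a sum $c^\star$ of rewards with periods in $\mathcal Q$ and an $L$-periodic $\psi$ such that $c^\star-\partial\psi$ is zero on $E$ and negative elsewhere.*

### B.2 A Linear-Algebra Lemma

Consider $m$ groups of four elements. A *coloring* $\chi$ maps each group bijectively to $[4]$. Let $\mathcal X$ be the set of all colorings, and call the elements of $[4]^{\mathcal X}$ *cells*. Each element $o$ determines a *genuine* cell $\gamma_o=(\chi(o))_{\chi}$, and these cells are distinct. All other cells are *spurious*.

For $a\in\mathbb R^{\mathcal X\times[4]}$, put $a(\gamma)=\sum_\chi a_{\chi,\gamma_\chi}$ and $Ta=(a(\gamma_o))_o$.

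**Lemma 7.** *(i) The image of $T$ consists of the arrays whose $m$ group sums are equal. (ii) If $\gamma$ is spurious, then $a\mapsto a(\gamma)$ does not vanish identically on $\ker T$.*

*Proof.* In the functional $\sum_o\mu_oa(\gamma_o)$, the coefficient of $a_{\chi,i}$ is the sum of $\mu$ over $\chi^{-1}(i)$. Every transversal of the groups arises as such a set. So the functional is zero exactly when $\mu$ is constant on each group and the constants sum to zero. This proves (i).

If $a\mapsto a(\gamma)$ vanishes on $\ker T$, it equals such a functional. Then in each coloring one transversal has sum 1 and the other three have sum 0. In particular, $\mu$ is nonconstant on some group. It is nonconstant on only one, because two such groups would produce three different transversal sums. In that group, one element $o$ has value 1 more than the other three. A transversal then has sum 1 exactly when it contains $o$, so $\gamma=\gamma_o$. ∎

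### B.3 Proof of Lemma 6

**Step 1: Routes.** Form a directed graph from cycles of lengths $\ell_z$, $z\in Z$, that share only a root. Call its edges *routes*, and number them $e=0,\dots,m-1$, where $m\ge4$. Give the root the label $0$ and the other vertices $u$ distinct labels $x_u\in\{2,4,8,\dots\}$. For a route $e$ from $u$ to $v$, put
$$
(x_0^e,x_1^e,x_2^e,x_3^e,x_4^e)=\Big(x_u,\ e,\ -\frac{x_u+x_v}2,\ -e,\ x_v\Big).
$$
For each $i\in\{1,2,3\}$ the integers $x_i^e$ are distinct. For $i=2$ this holds because no two routes have the same unordered pair of endpoints.

Introduce *letters* $y\in\mathbb Z_m$ with positive irrational lengths $\nu_y$ that sum to $1/4$ and have distinct subset sums. Let $w_e$ be the word $(e,e+1,\dots,e-1)$ and $\bar w_e$ its reversal. Route $e$ spells
$$w_e\,\bar w_e\,w_e\,\bar w_e,$$
with its letters laid end to end on $[0,1]$.

The points $i/4$ are junctions between letters in every route. Each other junction belongs to only one route, because a proper nonempty cyclic interval of $\mathbb Z_m$ determines its endpoints. Each letter $y$ occurs four times in each route, and its four starting points sum to $2-2\nu_y$.

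Apply Lemma 7 to the occurrences of $y$, grouped by route. By (i), there is $a^y$ such that $a^y(\gamma_o)$ is the starting point of each occurrence $o$. Define the *ideal graph* on $\mathbb R/\mathbb Z$ to have an arc from $a^y(\gamma)$ to $a^y(\gamma)+\nu_y$ for every letter and cell.

By (ii), we can choose the $a^y$ outside countably many proper affine subspaces so that no spurious arc shares an endpoint with a genuine arc or with an arc of another letter. Since $\nu_y$ is irrational, no spurious arc then lies on a closed walk. Let $\kappa>0$ be the least distance between distinct vertices of the ideal graph.

**Step 2: Separating the routes.** Let $D=\max|x_i^e|$ and let $\eta>0$ be small. Trim each occurrence by $\eta D$ on the left and by $\eta(D+\frac12)$ on the right. In route $e$, translate the occurrence that originally started at $i/4$ by $\eta(x_i^e-D)$. Translate the one that originally ended there by $\eta(x_i^e+D)$. Near $i/4$, route $e$ now
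$$
\text{arrives at }\ i/4+\eta(x_i^e-\tfrac12)\quad\text{and departs at }\ i/4+\eta x_i^e.\tag{3}
$$
Consecutive occurrences in a route are separated by intervals of positive length. For small $\eta$, the closures of all these intervals are disjoint.

Only the letters $e$ and $e-1$ are translated in route $e$. Their total translations are $\eta(x_0^e+2x_2^e+x_4^e)=0$ and $2\eta(x_1^e+x_3^e)=0$. So each letter's starting points still have the same sum in every route. By Lemma 7(i), we can change $a^y$ by $O(\eta)$ so that it gives the new starting points.

**Step 3: Integer times.** Choose distinct large primes $q_\chi\nmid P$ for $\chi\in\mathcal X$. They form $\mathcal Q$, and $L$ is their product. Round $La^y_{\chi,i}$ to a multiple $n^y_{\chi,i}$ of $PL/q_\chi$, with error at most $4PL/q_\chi$, so that the four values for $i\in[4]$ are distinct modulo $q_\chi$. Put
$$
t^y(\gamma)=b_y+\sum_\chi n^y_{\chi,\gamma_\chi},
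\qquad
\ell_y=\lfloor L(\nu_y-2\eta D-\eta/2)\rfloor.
$$
Here $b_y$ is the integer for which route $e=y$, whose first letter is $y$, starts exactly at $\lfloor\eta x_0^eL\rfloor$.

All rounding errors, and $b_y$, are $o(L)$ as the smallest prime grows. So the separations in Step 2 persist. Moreover,
$$
t^y(\gamma)\equiv b_y\pmod P,\qquad
t^y(\gamma)\equiv b_y+n^y_{\chi,\gamma_\chi}\pmod{q_\chi}.\tag{4}
$$
By the Chinese remainder theorem, the cells of $y$ correspond bijectively to those residues modulo $L$ that take one of four *permitted* values modulo each $q_\chi$.

**Step 4: The schedules.** Let $I$ be the integer interval from the earliest end of a route, minus $L$, to the latest start of a route. Let $E^\circ$ consist of the translates by $L\mathbb Z$ of:

- the edges $(y,t^y(\gamma_o))$ for all occurrences $o$;
- the waits between consecutive occurrences in a route;
- the waits with both endpoints in $I$.

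Modulo $L$, the graph $E^\circ$ is strongly connected. For each $t\in(0,L)$ that is not one of its vertices, introduce an *escape* loop of length $2L-t$. Let $Y$ consist of the wait, the letters and the escapes. Obtain $E$ from $E^\circ$ by adding each escape at the times congruent to its $t$.

Obtain $B$ from $E$ by deleting the waits that leave the starting times of routes. By (3), a $B$-path that completes a route into $v$ waits until the starting time of $v$ and then begins a route out of $v$. It meets $L\mathbb Z$ only when $v$ is the root. Let $\iota(z)$ be the first letter of the first route in the cycle of $z$. Properties (E1) and (E2) follow.

**Step 5: Proof of (E3).** Let $c$ have period $R\mid qP$. Solve $\phi_0(t)-\phi_0(t+1)=c(\text{wait},t)$. The solution is linear plus $R$-periodic. After subtracting $\partial\phi_0$, we may assume that waits earn zero.

By (4), the multiset of starting times of each letter modulo $qP$ is the same in every route. Hence all routes translated by $iL$ earn the same amount $g(i)$, and $g$ has period $\operatorname{lcm}(R,L)/L$.

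Let $\phi$ be constant on each $I+iL$ and drop by $g(i)$ from $I+iL$ to $I+(i+1)L$. Extend it along each route, and then along the escapes. This is consistent because the interiors of the routes are disjoint. The difference $\phi(t+\operatorname{lcm}(R,L))-\phi(t)$ is constant, which proves (E3).

**Step 6: Proof of (E4).** Ignore the escapes for now. By Lemma 7(i), there is $f^y\in\mathbb R^{\mathcal X\times[4]}$ with the following values $f^y(\gamma_o)$. The value is $x_i^e$ if $o$ is the occurrence in route $e$ that arrives near $i/4$, with $i\in\{1,2,3\}$. It is $-x_i^e$ if $o$ departs from there, and it is $0$ otherwise. The group sums vanish because the same letter arrives and departs.

Define
$$
c^\star(\text{wait},t)=-1/L,\qquad
c^\star(y,t^y(\gamma))=\nu_y-\ell_y/L+\eta f^y(\gamma).
$$
By (4), the second expression extends to a sum of functions of periods $q_\chi$. Give each summand a very negative value at the residues that are not permitted.

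We claim that, modulo $L$, simple cycles in $E^\circ$ earn zero and all other simple cycles earn a negative amount. This is clear for a cycle that uses a nonpermitted residue. Any other simple cycle uses each cell at most once, so its letters earn $O(\eta)$ in total, with a constant independent of $\eta$ and of the primes. For small $\eta$, it is therefore negative if it contains $\kappa L/2$ consecutive waits.

In the remaining case, its letters form a closed walk in the ideal graph, so all of them are genuine. The ideal length of this walk and its actual length divided by $L$ are integers that differ by $O(\eta)$, so they are equal. The cycle thus earns
$$\eta\sum(x_i^e-x_i^{e'}),$$
summed over its passages from route $e$ to route $e'$ near $i/4$, $i\in\{1,2,3\}$. Waiting moves forward in time, so (3) forces $x_i^{e'}\ge x_i^e$, with equality only if $e'=e$. The total is zero exactly when the cycle changes route only in $I$, that is, when it lies in $E^\circ$. This proves the claim.

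Add a small constant $\xi>0$ to all edges outside $E^\circ$, so that there is still no positive cycle. Let $\psi(t)$ be the largest modified reward of a walk from $t$ to $0$ modulo $L$. Then $c^\star\le\partial\psi-\xi$ outside $E^\circ$. On $E^\circ$ we have $c^\star=\partial\psi$, because each edge lies on a cycle of reward zero.

Finally, give the escape for residue $t$, at time $t'$, the reward
$$\psi(t)-\psi(0)-C\,\#\{q\in\mathcal Q:t'\not\equiv t\ (\mathrm{mod}\ q)\},$$
where $C>4\|\psi\|_\infty$. This proves (E4). ∎

## C CONCATENATION

Fix $k$, and let $Y_{k+1}$ have two loops, of lengths 1 and 3. For $j=k,\dots,1$, apply Lemma 6 with $Z=Y_{j+1}$ and $P=L_{j+1}\cdots L_k$. Denote the results by $Y_j,\mathcal Q_j,L_j,B_j,E_j$, and put
$$\mathcal Q=\bigcup_j\mathcal Q_j,\qquad\Lambda_j=L_1\cdots L_{j-1},\qquad L_J=\prod_{j\in J}L_j.$$
For $d\ge1$, let $\mathcal F_d$ be the span of the functions
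$$
t^if(t),\qquad f\text{ of period }\operatorname{lcm}(q,L_J),\quad q\in\mathcal Q,\quad J\subseteq[k],\quad i+|J|\le d-1.
$$
These spaces are increasing and shift-invariant, and they contain the constants.

**Lemma 8.** *Let $\mathcal E_0$ be the set of all edges of $Y_1$. There are schedules $\mathcal E_0\supseteq\mathcal E_1\supseteq\dots\supseteq\mathcal E_k$ and an integer $N$ such that the following hold for $1\le d\le k$.*

- **(C1)** *Every reward with $c(y,\cdot)\in\mathcal F_d$ for all $y$ has a potential in $\mathcal F_{d+1}$ on $\mathcal E_d$.*
- **(C2)** *There are a sum $c^d$ of rewards with periods $q\Lambda_d$, $q\in\mathcal Q_d$, and a periodic $\psi^d$ such that $c^d-\partial\psi^d$ is zero on $\mathcal E_d$ and at most $-1$ on $\mathcal E_{d-1}\setminus\mathcal E_d$.*
- **(C3)** *If $t'$ ends an $\mathcal E_d$-path of duration at least $N$, then $t'$ is reachable in $\mathcal E_d$ from every $t\le t'-N$.*
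- **(C4)** *$\mathcal E_k$ has at least two edges out of $\Lambda_{k+1}$.*

*Proof.* Composing the injections in (E1) assigns to each $y\in Y_j$ a distinct loop $\tilde y\in Y_1$. Say that $(\tilde y,n\Lambda_j)$ *represents* the edge $(y,n)$ of $Y_j$.

Let $\mathcal E_d$ consist of the representatives of $E_d$ together with the *forced* edges. The forced edges are the representatives of the edges of $B_j$, $j<d$, that start outside $L_j\mathbb Z$. Exactly one forced edge leaves each $t\notin\Lambda_d\mathbb Z$. The schedules are nested because $B_j\subseteq E_j$.

By (E1) and induction on $d$, forced edges lead from every $t$ to $\Lambda_d\mathbb Z$. Also, for $y\in Y_d$, the representative of $(y,n)$ followed by forced edges first returns to $\Lambda_d\mathbb Z$ at $(n+\ell_y)\Lambda_d$. So contracting the forced edges turns $\mathcal E_d$ into $E_d$. A potential for the contracted reward extends uniquely along the forced edges. Property (C4) follows from (E1).

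*(C1).* Consider a reward $t^ic(y,t)$, where $c$ has period $R=\operatorname{lcm}(q,L_J)$ and $i+|J|\le d-1$. We use induction on $i$.

Let $j$ be the least index outside $J$. Then $j\le d$ and $\Lambda_j\mid R$. The contraction of $c$ to $E_j$ has period $R/\Lambda_j$, which divides $q'L_{j+1}\cdots L_k$ for some $q'\in\mathcal Q_j$. By (E3), on $\mathcal E_j\supseteq\mathcal E_d$ we have
$$c(y,t)=\partial\phi(y,t)+g\ell_y,$$
where $g$ is a constant and $\phi$ has period $R'=\operatorname{lcm}(q,L_{J\cup\{j\}})$. Put
$$\Phi(t)=t^i\phi(t)-\frac{g\,t^{i+1}}{i+1}\in\mathcal F_{d+1}.$$
On $\mathcal E_d$, the remainder $t^ic-\partial\Phi$ is a sum of rewards $t^{i'}c'$ with $i'<i$ and $c'$ of period $R'$. It vanishes if $i=0$. Otherwise the induction hypothesis applies, since $i'+|J|+1\le d-1$.

*(C2).* Give each representative of an edge of $Y_d$ its reward from (E4), and give all other edges zero. Extend $\psi$ constantly along the forced edges. The required signs then hold on forced edges and on these representatives.

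The remaining edges of $\mathcal E_{d-1}$ exist only for $d\ge2$, and they represent $E_{d-1}\setminus B_{d-1}$. They form a $\Lambda_d$-periodic set. Subtract a large constant on this set, and rescale the reward and the potential.

*(C3).* By periodicity, the durations in this paragraph are uniformly bounded. A long path ending at $t'$ completes a contracted edge of $E_d$ within bounded distance of $t'$. By (E2), $t'$ is then reachable from a multiple of $\Lambda_{d+1}$ within bounded distance. By (E1), every $t$ reaches $\Lambda_{d+1}\mathbb Z$ in bounded time. The wait of $Y_{d+1}$ joins consecutive multiples of $\Lambda_{d+1}$. Concatenate these paths. ∎

## D PROOF OF THEOREM 3

We first allow arbitrary real means. Consider stationary MDPs
$$M(\lambda,\theta)=(r^0+\lambda\dot r,\ p^0+\lambda\dot p),\qquad\theta=(\dot r,\dot p),$$
where each row of $\dot p$ sums to zero. Call $\theta$ *feasible* if $\dot p\ge0$ wherever $p^0=0$. We construct $(r^0,p^0)$ and a feasible direction $\theta^0$. The horizon $H$ will depend only on the data of Lemma 8.

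### D.1 The MDP

The *core* consists of a hub, which is the initial state, and a deterministic loop of length $\ell_y$ through the hub for each $y\in Y_1$. Action $y$ at the hub enters loop $y$. There is also an absorbing sink. The rewards $r^0$ vanish on these states.

We add two further kinds of states, *clocks* and *gates*. A gate has an action for each residue modulo some $L_j$. Under $(r^0,p^0)$, each of these actions earns zero and leads to the sink. Call a deterministic policy *regular* if it plays the residue of $t$ at each gate at stage $t$ and avoids the padding actions introduced below.

**Wiring.** Let $f$ be a sum of functions of periods $q\Lambda_d$, with $q\in\mathcal Q$ and $q\nmid\Lambda_d$. To *wire $f$ into a pair at order $d$*, we add a constant $b$ to its $\dot r$. We also divert probability $\lambda$ from its successor to each of some fresh states $z$. We do this so that every regular policy satisfies
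$$
\lambda b+\lambda\sum_zV^\pi_{t+1}(z)=\lambda^df(t)\,\mathbf 1\{t\le H-d+1\}.\tag{5}
$$

For $d=1$, write $f=\sum_{q\in\mathcal Q}f_q$, where $f_q$ has period $q$. For each $q$, add a clock: a deterministic cycle on $\mathbb Z_q$ with reward $r^0(i)=f_q(H-i-1)-f_q(H-i)$. Its state $0$ has value $f_q(t)-f_q(H)$ at stage $t+1$. Divert to these states and take $b=f(H)$.

For $d\ge2$, take $b=0$ and divert to one gate with actions $n\in\mathbb Z_{L_{d-1}}$. By the Chinese remainder theorem, there are sums $f_n$ of functions of periods $q\Lambda_{d-1}$ such that
$$f_n(t+1)=f(t)\qquad\text{whenever }t+1\equiv n\pmod{L_{d-1}}.$$
Wire $f_n$ into action $n$ at order $d-1$. Also wire into it, at order 1, the penalty
$$
-C\,\#\{q\in\mathcal Q_{d-1}:t\not\equiv n\ (\mathrm{mod}\ q)\},\qquad C>2\max_n\|f_n\|_\infty.\tag{6}
$$
A regular policy never pays this penalty, so (5) follows by induction.

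**Assembly.** For each $d\le k$ and each hub action $y$, wire in $K_dc^d(y,\cdot)$ at order $d$. The constants $K_d>0$ are chosen below. Each hub action diverts total probability $n_0\lambda$, where $n_0=|\mathcal Q|+k-1$.

Finally, add at least one *padding* action to each state, so that all states have the same number of actions. Padding actions have uniform transitions and a reward so negative that they are strictly suboptimal at $\lambda=0$. This defines $(r^0,p^0)$ and $\theta^0$.

### D.2 Expanding the Bellman Equation

Fix a feasible $\theta$. There are finitely many deterministic policies, and their values are polynomials in $\lambda$. So one of them is optimal at all states and stages for all small $\lambda>0$. Write $V_t^\star=\sum_d\lambda^dV_t^d$, and let $\mathcal A_t^d(s)$ be the set of actions whose gap is $O(\lambda^{d+1})$.

At order zero, $\mathcal A^0$ contains exactly the non-padding actions. The function $V^0$ vanishes outside the clocks and is $q$-periodic in $t$ on a clock of length $q$. For $d\ge1$, comparing coefficients gives
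$$
V_t^d(s)=\max_{a\in\mathcal A_t^{d-1}(s)}\big[g_t^d(s,a)+V_{t+1}^d(s^+)\big],
\qquad
g_t^d=\mathbf 1\{d=1\}\,\dot r+\dot p\,V_{t+1}^{d-1}.\tag{7}
$$
Here $s^+$ is the successor of $(s,a)$ under $p^0$, and $\mathcal A_t^d(s)$ is the set of maximizers. By (6), each gate has a strict maximizer at order 1 when $\theta=\theta^0$. Hence the optimal policy is regular for all feasible $\theta$ near $\theta^0$.

Let $\tilde c^{\,d}$ equal $c^d(y,t)\mathbf 1\{t\le H-d+1\}$ on hub actions, and zero inside the loops. At $\theta^0$, equation (5) shows that every regular policy satisfies
$$
V_t^\pi(\text{hub})=\sum_{d=1}^k\lambda^dK_d\tilde c^{\,d}(y,t)+(1-n_0\lambda)V_{t+1}^\pi(s^+),
\qquad y=\pi_t(\text{hub}).
$$
So its core coefficients of order $d-1$ are bounded in terms of $H$ and $K_1,\dots,K_{d-1}$. Its $g^d$ equals $K_d\tilde c^{\,d}-n_0V_{t+1}^{d-1}(s^+)$ at the hub and zero inside the loops. Therefore, for all non-padding core actions,
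$$
|g^d-K_d\tilde c^{\,d}|<\beta_d,\tag{8}
$$
where $\beta_d$ depends only on $H$, $K_1,\dots,K_{d-1}$ and the data of Lemma 8.

Choose $K_d>2H\beta_d$ successively for $d=1,\dots,k$. For each of the finitely many regular policies, the coefficients are continuous in $\theta$. Thus there is a neighborhood $\Theta$ of $\theta^0$ such that, for feasible $\theta\in\Theta$, the optimal policy is regular and satisfies (8).

**Lemma 9.** *There are integers $0=\tau_0\le\dots\le\tau_k$, depending only on the data of Lemma 8, with the following property. For every feasible $\theta\in\Theta$ and $0\le d\le k$, on the range $1\le t\le H-\tau_d$:*

1. *$\mathcal A_t^d(\mathrm{hub})=\{y:(y,t)\in\mathcal E_d\}$;*
2. *for every state $s$, the function $t\mapsto V_t^d(s)$ agrees with an element of $\mathcal F_{d+1}$.*

*Proof.* The case $d=0$ was noted above. Assume the claim for $d-1$. Let $\ell=\max_y\ell_y$ and $T_1=H-\tau_{d-1}-\ell-k$.

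For $t\le T_1$, the total of $g^d$ along loop $y$ started at $t$ agrees with a function in $\mathcal F_d$. By (C1), these totals have a potential $\phi\in\mathcal F_{d+1}$ on the edges of $\mathcal E_d$ that start by time $T_1$.

*The hub.* By (7), $U(t)=V_t^d(\text{hub})$ is the largest total of $g^d$ over core trajectories from stage $t$ to the horizon that use actions in $\mathcal A^{d-1}$. Up to time $T_1$, the available edges are exactly those of $\mathcal E_{d-1}$. By (8), on any part of a trajectory, the totals of $g^d$ and $K_d\tilde c^{\,d}$ differ by less than $K_d/2$.

Call an edge *bad* if it starts by time $T_1$ and is not in $\mathcal E_d$. Compare a maximizing trajectory with one that has no bad edge. By (C2), the former has at most
$$
b^\star=\big\lceil4\|\psi^d\|_\infty+2(H-T_1)\|c^d\|_\infty+1\big\rceil
$$
bad edges. This number does not depend on $H$ or on the $K_j$. Put $T_2=T_1-(b^\star+1)(N+2\ell)$.

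Take a maximizing trajectory from a time $t\le T_2$. Split $(T_2,T_1]$ into $b^\star+1$ intervals of length $N+2\ell$. In one of them no bad edge starts. So the trajectory contains an $\mathcal E_d$-path of duration at least $N$ that ends at some $t'\in[T_2+N,T_1]$. By (C3), $t'$ is reachable in $\mathcal E_d$ from every time up to $T_2$.

The trajectory has no bad edge before $t'$. Indeed, with a bad edge its total from $t$ to $t'$ would be less than
$$K_d\big(\psi^d(t)-\psi^d(t')-\tfrac12\big),$$
while an $\mathcal E_d$-path from $t$ to $t'$ earns more than this. Consequently, for every $t_1\le T_2$,
$$(U-\phi)(t)=(U-\phi)(t')\le(U-\phi)(t_1).$$
Since $t$ and $t_1$ are arbitrary, $U-\phi$ is constant on $[1,T_2]$. For $t\le T_2-\ell$, every edge of $\mathcal E_d$ thus attains the maximum in (7), and no bad edge does. Put $\tau_d=H-T_2+\ell$. This proves item 1, and item 2 at the hub.

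*The other states.* Inside a loop, $V^d$ is a finite sum of shifts of $g^d$ and one shift of $U$. So it lies in $\mathcal F_{d+1}$ on the stated range.

On a clock of length $q$, or on the sink with $q=1$, the difference $V_t^d(s)-V_{t+q}^d(s)$ agrees with a function in $\mathcal F_d$ for $t+q\le H-\tau_{d-1}$. Over $\mathbb C$, that space is spanned by functions $t^i\zeta^t$ with $\zeta$ a root of unity. The equation $F(t)-F(t+q)=t^i\zeta^t$ has a solution equal to $\zeta^t$ times a polynomial of degree at most $i+1$. This solution lies in the complexification of $\mathcal F_{d+1}$, and so do the homogeneous solutions, which are $q$-periodic.

At a gate with modulus $L_j$,
$$
V_t^d(s)=V_{t+1}^d(\text{sink})+\sum_n\mathbf 1\{t\equiv n\ (\mathrm{mod}\ L_j)\}\,g_t^d(s,n).
$$
Multiplication by an $L_j$-periodic function maps $\mathcal F_d$ into $\mathcal F_{d+1}$. This proves item 2. ∎

Fix $H=\tau_k+\Lambda_{k+1}$. By Lemma 9 and (C4), for every feasible $\theta\in\Theta$, two hub actions at stage $\Lambda_{k+1}$ have gap $O(\lambda^{k+1})$.

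### D.3 A Generic Direction

For a deterministic policy $\pi$, a state $s$, a stage $t$ and actions $a\ne b$, consider
$$G=Q_t^\pi(s,a)-Q_t^\pi(s,b)$$
as a polynomial on the affine space of stationary parameters. It is not identically zero, because it equals $r(s,a)-r(s,b)$ whenever the two transition rows coincide. Hence
$$G(M(\lambda,\theta))=\lambda^{n_G}\big(G_0(\theta)+O(\lambda)\big)$$
for a nonzero homogeneous polynomial $G_0$, uniformly for bounded $\theta$.

The directions in $\Theta$ with $\dot p>0$ wherever $p^0=0$ contain a nonempty open set. There are finitely many polynomials $G$. We can therefore choose a closed ball in this set, with center $\theta^\star$, on which no $G_0$ vanishes.

For all small $\lambda$, every $G$ has a fixed nonzero sign on this ball. So a single deterministic policy $\pi^\star$ is strictly optimal at all states and stages throughout it. All transition probabilities are positive, so Assumption 1 holds.

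By Section D.2, one of the gaps of $\pi^\star$ at stage $\Lambda_{k+1}\ge2$ is $O(\lambda^{k+1})$ in the direction $\theta^\star$. Its polynomial has $n_G\ge k+1$, so the same bound holds uniformly on the ball.

Let $M_\lambda$ be $M(\lambda,\theta^\star)$ with each mean $r$ replaced by $\frac12+\xi r$, for a small fixed $\xi>0$. This preserves optimal policies, multiplies gaps by $\xi$, and gives item 1. The padding actions give item 2 for small $\lambda$. The ball of directions covers all stationary parameters within $c\lambda$ of $M_\lambda$ for some $c>0$, which gives item 3. ∎
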